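# Stochastic EM with stale imputations and synthetic data: A sharp factor of two

Claude

*Autonomous unpublished manuscript*

The stochastic EM algorithm refits a model to values simulated from the previous fit. Its incremental and asynchronous versions, and the retraining of generative models on their own output, use values simulated from many earlier fits. We study these schemes together. Every fit contains at least $n$ real, possibly incomplete, observations at full weight. Subject to this, a schedule chosen independently of the data may add, reuse and discard simulated values in any way.

Consider a smooth, correctly specified parametric model, a schedule of size polynomial in $n$ and a starting value near the true parameter. We prove that after a logarithmic burn-in every fit is asymptotically normal, with covariance at most twice that of the maximum likelihood estimator based on $n$ observations. The excess covariance is given by a formula in terms of two random walks on the schedule, and the factor two is attained. Under the same conditions, refreshing one observation at a time gives proper multiple imputation without a prior. For complete data and empirical distributions we prove an exact version, valid for every $n$ and schedules of any size: every fit is dominated in convex order by the Bayesian bootstrap.

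*Keywords:* asynchronous algorithms; Bayesian bootstrap; EM algorithm; model collapse; multiple imputation

## 1. Introduction

The stochastic EM (StEM) algorithm of Celeux and Diebolt (1985) alternates between simulating the missing data and maximizing the completed likelihood. Assuming ergodicity and tightness, Nielsen (2000) found the limit of its stationary distribution; see also Wang and Robins (1998). His Proposition 4 has a notable feature. The simulations add less than one half to the asymptotic variance of the maximum likelihood estimator (MLE), however close the fraction of missing information is to one. Thus the algorithm can run almost entirely on its own output at a bounded cost.

The proof uses the fact that all simulated values are replaced together, so that the limit is an autoregression. Many algorithms proceed differently. They refresh a few observations at a time (Neal and Hinton 1998; Kuhn *et al.* 2020), retain old simulations (Delyon *et al.* 1999), or combine the work of processors that hold different versions of the parameter (Srivastava *et al.* 2019). It is natural to ask whether the bounded cost is peculiar to one updating rule.

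The same question arises for generative models, since a synthetic observation is an imputation for a unit about which nothing was observed. Models trained repeatedly on their own output can degenerate (Shumailov *et al.* 2024). Bertrand *et al.* (2024) prove stability when the real data form a large enough share of the training set. When synthetic batches of equal size accumulate, the variance grows by at most the factor $\pi^2/6$. This was shown for linear regression by Gerstgrasser *et al.* (2024), and for exponential families by Dey and Donoho (2024), who also obtain Gaussian limits for general weights and a fixed number of generations. For the accumulating scheme, Barzilai and Shamir (2025) obtain the rate $n^{-1/2}$ in general smooth models. Their constant is not sharp, but they allow more generations than we do. Particular mixing schemes for means and for categorical or Gaussian models are analysed by Amin *et al.* (2026), Bakshi and Chakraborty (2026) and Turgeman and Tirer (2026).

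We show that one bound lies behind the constants $3/2$ and $\pi^2/6$. Let the simulated values be passed between fits according to any acyclic pattern that does not depend on the data and has polynomial size. For smooth, correctly specified models, after a local start and a burn-in, the asymptotic covariance of each fit is at most

$$2I(\theta_0)^{-1}/n,$$

where $I(\theta_0)$ is the observed data information (Theorem 2). The simulated values may outnumber the real ones by any power of $n$, and the number of generations may be any power of $n$. No ergodicity or tightness is assumed.

### 1.1. The algorithm

Let $X_1,X_2,\ldots$ be independent with density $f_{\theta_0}$, and suppose that only a function $Y_i$ of $X_i$ is observed.

A *schedule* is a non-random object consisting of *fits* $a=1,\ldots,A$, a finite set $\mathcal U$ of *draws*, and weights $\omega_{au}\in[0,1]$. Each draw $u$ has a *source* $p(u)\in\{0,\ldots,A\}$ and a *unit* $i(u)\in\{0,1,2,\ldots\}$. We require $\omega_{au}=0$ unless $p(u)<a$. The draw is an *imputation* if $i(u)\geq1$ and is *synthetic* if $i(u)=0$.

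From a starting value $\tilde\theta(0)$, which may depend on the data, the algorithm performs two kinds of step.

*Simulation.* Using fresh randomness, draw $\tilde X_u$ from $\mathscr L_{\tilde\theta(p(u))}(X\mid Y=Y_{i(u)})$ if $u$ is an imputation, and from $f_{\tilde\theta(p(u))}$ if $u$ is synthetic.

*Maximization.* Choose, measurably,

$$\tilde\theta(a)\in\arg\max_{\theta\in\Theta}\sum_u\omega_{au}\log f_\theta(\tilde X_u).\tag{1}$$

Put

$$\omega_a[i]=\sum_{u:\,i(u)=i}\omega_{au},\qquad n_a=\sum_{i\geq1}\omega_a[i],\qquad N_a=\sum_u\omega_{au},\qquad\bar\omega_{au}=\omega_{au}/N_a .$$

We consider one schedule for each $n$, subject to the following assumptions.

**Assumption S1.** *For every fit, $n_a\geq n$ and $\omega_a[i]\leq1$ for all $i\geq1$. No synthetic draw has source $0$.*

**Assumption S2.** *$A+|\mathcal U|\leq n^\gamma$ for a fixed $\gamma$.*

When the weights are $0$ or $1$, each training set therefore contains completed versions of at least $n$ distinct observations, together with any synthetic values. Different fits may use different observations. We speak of a *fixed sample* if every fit has $\omega_a[i]=1$ for $1\le i\leq n$ and $\omega_a[i]=0$ for $i>n$.

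Burn-in is measured by the *depth*, defined by $D_0=0$ and

$$D_a=\min\{D_{p(u)}+1_{\{i(u)\geq1\}}:\omega_{au}>0\}.$$

For the ordinary StEM algorithm, $D_a=a$.

### 1.2. Outline of paper

Section 2 proves the combinatorial inequality that produces the factor two, and gives notation and assumptions. Section 3 shows that all fits are uniformly close to a linear system (Theorem 1) and deduces the limit distribution (Theorem 2).

Section 4 identifies schedules that attain the bound and applies them to multiple imputation. It also shows, for a normal mean, that no estimator which ignores the origin of its data can improve on the factor two, and it proves the exact nonparametric result (Theorem 3). Section 5 discusses the restrictions.

## 2. Preliminaries

### 2.1. Lineages

We trace a fit back through its ancestors. Computing covariances from the meetings of two ancestral lines is a classical device in population genetics (see Kingman 1982). Only Assumption S1 is used in this subsection.

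Fix $\lambda\in[0,1)$. Put $\lambda_u=\lambda$ for imputations and $\lambda_u=1$ for synthetic draws. The *$\lambda$-lineage* from $a$ is the following random walk. At a fit $b\geq1$ it *picks* a draw $u$ with probability $\bar\omega_{bu}$. With probability $\lambda_u$ it *passes* $u$ and moves to $p(u)$; otherwise it *stops at* $b$. If it reaches $0$ it is *lost*.

Let $W_{au}(\lambda)$ be the probability that it picks $u$. This is a polynomial in $\lambda$ with non-negative coefficients, since

$$W_{0u}=0,\qquad W_{au}=\bar\omega_{au}+\sum_v\bar\omega_{av}\lambda_vW_{p(v)u}.\tag{2}$$

Write $W_a[i]=\sum_{u:i(u)=i}W_{au}$ and define

$$\sigma_a(\lambda)=n(1-\lambda)^2\sum_{i\geq1}W_a[i]^2,\qquad\rho_{aa'}(\lambda)=n(1-\lambda)\sum_u\lambda_uW_{au}W_{a'u}.\tag{3}$$

These will give the parts of the covariance due to the data and to the simulations.

Order the draws so that $p(u)$ is non-decreasing. We run independent lineages from $a$ and $a'$ in turns, as follows. Each lineage *holds* the last draw it passed. Initially both hold a dummy, which is later than all draws and has weight zero in every fit. At each turn the lineage holding the later draw makes one step, the first lineage moving in case of a tie. The process ends when the lineage whose turn it is stops or is at $0$.

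If the process ends by a stop at $b$ while the other lineage holds $v$, put $\Omega=n\omega_{bv}/n_b$. Otherwise put $\Omega=0$.

**Proposition 1.** *Let $a,a'\geq1$, and let $\omega_{\max}$ be the largest weight.*

*(i) All $W_{au}$, and all $W_a[i]$ with $i\geq1$, are at most $1/\{n(1-\lambda)\}$. Moreover,*

$$1-\lambda^{D_a}\leq(1-\lambda)\sum_{i\geq1}W_a[i]\leq1 .$$

*In particular, $\sigma_a(\lambda)\leq1$.*

*(ii) $\rho_{aa'}(\lambda)=\mathrm E\,\Omega$. In particular,*

$$\rho_{aa}(\lambda)\leq\omega_{\max}\{1-(1-\lambda)n_a/N_a\}<1 .$$

*Proof.* (i) Let $\Gamma(a,b)$ be the probability of visiting $b\geq1$. The lineage stops at $b$ with probability $\Gamma(a,b)(1-\lambda)n_b/N_b$. Hence $\sum_b\Gamma(a,b)/N_b\leq1/\{n(1-\lambda)\}$. The first claim follows from $W_{au}=\sum_b\Gamma(a,b)\omega_{bu}/N_b$.

The quantity $(1-\lambda)\sum_{i\ge1}W_a[i]$ is the probability of stopping. To be lost, the lineage must pass at least $D_a$ imputations, which has probability at most $\lambda^{D_a}$.

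(ii) The draws passed by a lineage decrease strictly. If both lineages pass $v$, the first to do so therefore waits until the other arrives. So both pass $v$ if and only if, at exactly one turn, the moving lineage passes $v$ while the other holds it.

This event has probability $\lambda_v^2W_{av}W_{a'v}$. At a turn taken from $b\geq1$ while the other lineage holds $v$, the conditional probability of passing $v$ is $\lambda_v\omega_{bv}/N_b$. A draw with $\lambda_v=0$ is never held. Dividing by $\lambda_v$ and summing over the remaining draws gives

$$\sum_v\lambda_vW_{av}W_{a'v}=\mathrm E\sum_{\text{turns}}\frac{\omega_{bv}}{N_b}.$$

At the same turn the conditional probability of stopping is $(1-\lambda)n_b/N_b$. Therefore

$$\mathrm E\,\Omega=\mathrm E\sum_{\text{turns}}\frac{(1-\lambda)n_b}{N_b}\cdot\frac{n\omega_{bv}}{n_b}=\rho_{aa'}(\lambda).$$

Finally, $\Omega\leq\omega_{\max}$, and $\Omega=0$ if the process ends at the first turn. □

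For a fixed sample and weights in $\{0,1\}$, $\rho_{aa'}$ is thus a probability. It is the probability that the first lineage to stop does so at a fit whose training set contains the draw held by the other.

We need some further facts about the $0$-lineage, which follows synthetic draws until it picks an imputation and is never lost. Let $G(a,b)$ be the probability that it visits $b$, and put $w_{au}=W_{au}(0)$. For $a\geq1$,

$$w_{au}=\sum_bG(a,b)\bar\omega_{bu},\qquad\sum_bG(a,b)\frac{n_b}{N_b}=1,\qquad\sum_uw_{au}^2\leq\frac2n.\tag{4}$$

In the last sum the imputations contribute at most $\sigma_a(0)/n$ and the synthetic draws contribute $\rho_{aa}(0)/n$. Telescoping along the lineage gives, for any array $x$,

$$\sum_bG(a,b)\Big\{x(b)-\sum_{u\ \mathrm{syn}}\bar\omega_{bu}x(p(u))\Big\}=x(a).\tag{5}$$

For $i\geq1$, define matrices indexed by $\{0,\ldots,A\}$ by

$$Q_i(a,c)=\sum_{u:\ i(u)=i,\ p(u)=c}w_{au},\qquad Q=\sum_{i\geq1}Q_i .$$

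They are non-negative and strictly lower triangular. The row sums of $Q_i$ are at most $1/n$, and those of $Q$ are at most $1$. Splitting the $\lambda$-lineage at its successive imputations gives

$$W_{au}(\lambda)=\sum_{k\geq0}\lambda^k\sum_cQ^k(a,c)w_{cu}.\tag{6}$$

Finally, the definition of depth gives

$$w_{au}>0\quad\Longrightarrow\quad D_{p(u)}\geq D_a-1.\tag{7}$$

### 2.2. Notation

We use the notation of Nielsen (2000) for the model. The complete data score is $s_x(\theta)$ and its covariance is $V(\theta)$. Given $Y=y$, it has mean $s_y(\theta)$ and covariance $I_y(\theta)$. The observed data information is $I(\theta)=V(\theta)-\mathrm E_\theta I_Y(\theta)$. The fraction of missing information is

$$F=\mathrm E_{\theta_0}I_Y(\theta_0)V(\theta_0)^{-1}.$$

Under the assumptions below its eigenvalues lie in $[0,1)$. Let $\lambda_*$ be the largest, and fix $\kappa\in(\lambda_*,1)$.

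In the proofs, and in Theorem 1, we use linear coordinates in which $V(\theta_0)$ is the identity $I_d$ and $F$ is diagonal. Then $I(\theta_0)=I_d-F$. Covariance formulas of the form $I(\theta_0)^{-1}\rho(F)$, with $\rho$ a polynomial, carry over to the original coordinates. We write $|\cdot|$ for the Euclidean and operator norms.

A *scale* is a positive array of the form $\varpi(a)=\alpha\kappa^{D_a}+\alpha'$ with $\alpha,\alpha'\geq0$. At $\lambda=\lambda_*$, the $k$th term in (6) has $\ell^2$ norm at most $\lambda_*^k(2/n)^{1/2}$ as a function of $u$. By (7), it vanishes unless $\varpi(p(u))\leq\kappa^{-k-1}\varpi(a)$. Since $|W_{au}(F)|=W_{au}(\lambda_*)$, every scale satisfies

$$\sum_u|W_{au}(F)|^2\,\varpi(p(u))^2\leq C\varpi(a)^2/n.\tag{8}$$

Here and below, constants $C$ depend only on the model, $\theta_0$, $\gamma$ and $\kappa$.

### 2.3. Assumptions

**Assumption M1.** *$\Theta\subset\mathbb R^d$ is compact and convex, with $\theta_0$ in its interior. The densities $f_\theta$ are positive, and $P_\theta\neq P_{\theta_0}$ for $\theta\neq\theta_0$. The matrices $V(\theta)$, $\theta\in\Theta$, and $I(\theta_0)$ are non-singular. Given $Y=y$, $X$ has density $f_\theta(x)/h_\theta(y)$ with respect to a measure $\nu_y$, where $h_\theta(y)$ is positive and continuous in $\theta$.*

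**Assumption M2.** *The map $\theta\mapsto\log f_\theta(x)$ is three times continuously differentiable, and its derivatives of orders one to three are bounded by $M(x)\geq1$. For every $q<\infty$,*

$$\sup_\theta\mathrm E_\theta M(X)^q<\infty,\qquad\mathrm E_{\theta_0}\sup_\theta\mathrm E_\theta\{M(X)^q\mid Y\}<\infty .$$

Assumption M2 holds, for example, for censored exponential data and for finite normal mixtures, when $\Theta$ stays away from zero scales and zero mixing proportions. Complete data, $Y=X$, are allowed.

Put $\delta(a)=\tilde\theta(a)-\theta_0$, $\tilde\theta_u=\tilde\theta(p(u))$ and $\delta_u=\delta(p(u))$. Let $\mathrm E_u$ denote expectation given all the $Y_i$ and the draws before $u$. Let $Y_0$ be a constant, so that conditioning on it has no effect. Define

$$\psi(x,\theta)=V(\theta)^{-1}s_x(\theta),\qquad\mu_i(\theta,\theta')=\mathrm E_{\theta'}\{\psi(X_i,\theta)\mid Y_i\},$$

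where for $i=0$ this is the unconditional mean. Then

$$\psi(\tilde X_u,\theta)=\mu_{i(u)}(\theta,\tilde\theta_u)+\zeta_u+\xi_u(\theta),\qquad\zeta_u=\psi(\tilde X_u,\tilde\theta_u)-\mathrm E_u\psi(\tilde X_u,\tilde\theta_u),\tag{9}$$

which defines $\xi_u$. For fixed $\theta$, both $\zeta_u$ and $\xi_u(\theta)$ are martingale differences. Also $\xi_u(\tilde\theta_u)=0$.

For $i\geq1$ put

$$s_i=s_{Y_i}(\theta_0),\quad F_i=I_{Y_i}(\theta_0),\quad g_i=F_i-F,\quad H_i=I_d+\partial_\theta\mu_i(\theta_0,\theta_0),\quad M_i=\sup_\theta\mathrm E_\theta(M^3\mid Y_i),$$

where $\partial_\theta$ acts on the first argument. Put $s_0=0$, $F_0=I_d$ and $M_0=1$.

The moment bounds give uniform integrability, and with Fubini's theorem they justify differentiating under the expectations. Hence $V$ is twice continuously differentiable, $\psi$ and its first two derivatives are bounded by $CM$, and $\mu_i$ and its first two derivatives are bounded by $CM_i$. In particular, $\xi_u$ is Lipschitz with constant $C\{M(\tilde X_u)+\mathrm E_uM(\tilde X_u)\}$.

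Since $\mu_0(\theta,\theta)=0$ and $\partial_{\theta'}\mu_0(\theta,\theta)=I_d$, Taylor's formula gives

$$\mu_0(\theta,\theta')=\theta'-\theta+O(|\theta'-\theta|^2),\tag{10}$$

$$\mu_i(\theta_0+x,\theta_0+x')=s_i+F_ix'-x+H_ix+O\{M_i(|x|^2+|x'|^2)\},\qquad i\geq1.\tag{11}$$

For $i\ge 1$, the variables $s_i$, $g_i$ and $H_i$ have mean zero. They and $M_i$ have moments of all orders.

We write $Z\prec b$ if $(\mathrm E|Z|^q)^{1/q}\leq C_qb$ for every $q$, uniformly in $n$ and in all indices. For any $\varepsilon>0$, polynomially many such variables satisfy $|Z|\leq n^\varepsilon b$ simultaneously with probability tending to one. For martingale differences $d_k$, Burkholder's inequality (Hall and Heyde 1980, Theorem 2.10) and Minkowski's inequality give

$$d_k\prec b_k\ \text{ for all }k\quad\Longrightarrow\quad\sum_kd_k\prec\Big(\sum_kb_k^2\Big)^{1/2}.\tag{12}$$

We also use a self-normalized bound (see Bercu and Touati 2008). For real, square integrable martingale differences with conditional variances $\langle d_k\rangle$, and $t,x>0$,

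$$P\Big\{\Big|\sum_kd_k\Big|>\frac t2\sum_k(d_k^2+\langle d_k\rangle)+\frac xt\Big\}\leq2e^{-x}.\tag{13}$$

Indeed, $e^{z-z^2/2}\leq1+z+z^2/2$ for all real $z$, so $\exp\sum_k\{\pm td_k-t^2(d_k^2+\langle d_k\rangle)/2\}$ has mean at most one.

## 3. Asymptotic results

Assumptions S1, S2, M1 and M2 are in force throughout this section.

There are two obstacles to linearizing the algorithm. First, a lineage may pass a polynomial number of synthetic draws before it meets an observation, so errors of order $1/n$ per generation cannot simply be added. Lemma 2 bounds their total by the quadratic variation of the parameter along a lineage, which telescopes.

Second, the matrices $F_i$ do not commute and $\mathrm E|F_i|$ may exceed one. Imputations from different sources can then amplify one another. Lemma 3 shows that this amplification stays bounded when the schedule does not depend on the data.

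### 3.1. Linearization

Fix $\varepsilon\in(0,1/4)$ and put $\ell=n^\varepsilon$. For arrays $x$ of vectors indexed by $\{0,\ldots,A\}$, define

$$(\mathcal Kx)(a)=\sum_{i\geq1}F_i\sum_cQ_i(a,c)x(c),\qquad\eta(a)=\sum_uw_{au}(s_{i(u)}+\zeta_u).$$

**Lemma 1.** *For every $r_1>0$ there is $r_2>0$ such that, with probability tending to one, the following hold for all $b\geq1$ and all $\theta\in\Theta$:*

*(a) $\sum_{i\ge1}\omega_b[i]M_i\leq Cn_b$ and $\big|\sum_{i\ge1}\omega_b[i]s_i\big|+\big|\sum_{i\ge1}\omega_b[i]H_i\big|\leq(\ell n_b)^{1/2}$;*

*(b) $\big|\sum_u\omega_{bu}\xi_u(\theta)\big|+\big|\sum_u\omega_{bu}(\theta-\tilde\theta_u)^{\mathrm T}\zeta_u\big|\leq\frac18\sum_u\omega_{bu}|\theta-\tilde\theta_u|^2+\ell$;*

*(c) $\big|\sum_uw_{bu}\delta_u^{\mathrm T}\zeta_u\big|\leq n\sum_uw_{bu}^2|\delta_u|^2+\ell/n$;*

*(d) $|\eta(b)|\leq\ell n^{-1/2}$;*

*(e) if $|\delta_u|\leq r_2$ whenever $\omega_{bu}>0$, then $|\delta(b)|\leq r_1$.*

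*Proof.* Parts (a) and (d) follow from (12), (4) and Proposition 1(i).

With probability tending to one, all of $M(\tilde X_u)^2$, $\mathrm E_uM(\tilde X_u)^2$ and $M_{i(u)}$ are at most $n^{\varepsilon/4}$. Fix $b$ and $\theta$, and let $d_u$ be a coordinate of a summand on the left of (b). On this event,

$$d_u^2+\langle d_u\rangle\leq Cn^{\varepsilon/4}\omega_{bu}|\theta-\tilde\theta_u|^2 .$$

Apply (13) with $t=n^{-\varepsilon/2}$ and $x=n^{\varepsilon/4}$, and take a union bound over $b$ and a net in $\Theta$ of mesh $n^{-\gamma-1}$. On the net, the left side of (b) is at most

$$Cn^{-\varepsilon/4}\sum_u\omega_{bu}|\theta-\tilde\theta_u|^2+Cn^{3\varepsilon/4}.$$

Both expressions have Lipschitz constants at most $Cn^{\gamma+\varepsilon}$, so (b) follows for large $n$. Part (c) follows in the same way, with $t=n^{1-\varepsilon/2}$ and no net.

For (e), put $L(x,\theta)=\log\{f_\theta(x)/f_{\theta_0}(x)\}$, $L_i(\theta)=\mathrm E_{\theta_0}\{L(X_i,\theta)\mid Y_i\}$ and $L_0(\theta)=\mathrm E_{\theta_0}L(X,\theta)$. The difference $\sum_u\bar\omega_{bu}L(\tilde X_u,\theta)-L_0(\theta)$ equals

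$$\sum_u\bar\omega_{bu}\{L(\tilde X_u,\theta)-\mathrm E_uL(\tilde X_u,\theta)\}+\sum_u\bar\omega_{bu}\{\mathrm E_uL(\tilde X_u,\theta)-L_{i(u)}(\theta)\}+\sum_{i\geq1}\frac{\omega_b[i]}{N_b}\{L_i(\theta)-L_0(\theta)\}.$$

The first and third sums are $\prec n^{-1/2}$. By the same net argument they tend to zero in probability, uniformly in $b$ and $\theta$. The second sum is at most $C\sum_u\bar\omega_{bu}M_{i(u)}|\delta_u|\leq Cr_2$ in absolute value, by (a).

The criterion $\sum_u\bar\omega_{bu}L(\tilde X_u,\theta)$ is non-negative at its maximizer. Hence $L_0(\tilde\theta(b))\geq-Cr_2-o(1)$. Since $L_0$ is continuous and negative away from $\theta_0$, part (e) follows. □

**Lemma 2.** *There are $r_1>0$ and $C_1$ with the following property. Suppose that (a)–(c) hold. For $a\geq1$, let $\Delta$ be the largest of $|\delta(a)|$ and the $|\delta_u|$ with $w_{au}>0$. If $\Delta\leq r_1$, then*

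$$|\delta(a)-(\mathcal K\delta)(a)-\eta(a)|\leq C_1(\Delta^2+\ell/n).$$

*Proof.* Consider a fit $b$ with $G(a,b)>0$. Then $|\delta(b)|\leq\Delta$, and $|\delta_u|\leq\Delta$ whenever $\omega_{bu}>0$. Put

$$v_b=\sum_{u\ \mathrm{syn}}\bar\omega_{bu}|\delta_u-\delta(b)|^2,\qquad\tau_b=\frac{n_b\Delta^2+\ell}{N_b}.$$

By (4),

$$\sum_bG(a,b)\tau_b\leq\Delta^2+\ell/n.\tag{14}$$

At $\theta=\tilde\theta(b)$, the right side of (b) divided by $N_b$ is at most $v_b/8+\tau_b$.

For small $r_1$ the maximizer $\tilde\theta(b)$ is interior, so $\sum_u\bar\omega_{bu}\psi(\tilde X_u,\tilde\theta(b))=0$. Insert (9), (10) and (11), and use (a) and (b). This gives

$$0=\sum_{u\ \mathrm{syn}}\bar\omega_{bu}\{\delta_u-\delta(b)\}+J_b+\sum_u\bar\omega_{bu}\zeta_u+e_b,\qquad|e_b|\leq C(v_b+\tau_b),\tag{15}$$

where

$$J_b=\sum_{u\ \mathrm{imp}}\bar\omega_{bu}\{s_{i(u)}+F_{i(u)}\delta_u-\delta(b)\}.$$

For the term containing the $H_i$ we used $(\ell n_b)^{1/2}\Delta/N_b\leq\tau_b$. The same inequality and (a) give $|\delta(b)^{\mathrm T}J_b|\leq C\tau_b$.

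We now bound $v_b$. Use the identity

$$|\delta_u-\delta(b)|^2=|\delta_u|^2-|\delta(b)|^2-2\delta(b)^{\mathrm T}\{\delta_u-\delta(b)\}$$

and substitute from (15) in the last term:

$$v_b=\sum_{u\ \mathrm{syn}}\bar\omega_{bu}|\delta_u|^2-\Big(1-\frac{n_b}{N_b}\Big)|\delta(b)|^2+2\delta(b)^{\mathrm T}\Big(J_b+\sum_u\bar\omega_{bu}\zeta_u+e_b\Big).$$

By (b),

$$2\delta(b)^{\mathrm T}\sum_u\bar\omega_{bu}\zeta_u\leq2\sum_u\bar\omega_{bu}\delta_u^{\mathrm T}\zeta_u+v_b/4+2\tau_b .$$

For small $r_1$ we also have $2|\delta(b)||e_b|\leq v_b/4+\tau_b$. Therefore

$$\frac{v_b}2\leq\sum_{u\ \mathrm{syn}}\bar\omega_{bu}|\delta_u|^2-|\delta(b)|^2+2\sum_u\bar\omega_{bu}\delta_u^{\mathrm T}\zeta_u+C\tau_b .$$

Multiply by $G(a,b)$ and sum over $b$. By (5), the first two terms sum to $-|\delta(a)|^2$. By (c) and (4), the third contributes at most $4\Delta^2+2\ell/n$. With (14) we obtain

$$\sum_bG(a,b)v_b\leq C(\Delta^2+\ell/n).\tag{16}$$

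Finally, multiply (15) by $G(a,b)$ and sum over $b$. By (4) and (5),

$$\delta(a)=(\mathcal K\delta)(a)+\eta(a)+\sum_bG(a,b)e_b ,$$

and (14) and (16) bound the last sum. □

For a matrix $\mathcal A$ of $d\times d$ blocks, put $\|\mathcal A\|=\max_a\sum_c|\mathcal A(a,c)|$. This norm is submultiplicative. Write $\mathcal K=\mathcal K_0+\mathcal E$, where

$$\mathcal K_0(a,c)=Q(a,c)F,\qquad\mathcal E(a,c)=\sum_{i\ge1}Q_i(a,c)g_i .$$

**Lemma 3.** *There is $C_0$ such that, with probability tending to one, the following holds for all scales $\varpi$, all arrays $x$ and all $a$. If $|x(c)|\leq\varpi(c)$ for every $c\leq a$, then*

$$\sum_{k\geq0}|(\mathcal K^kx)(a)|\leq C_0\varpi(a).$$

*Proof.* We have $\|\mathcal K_0\|\leq\lambda_*$. When (a) holds, (4) gives $\|\mathcal E\|\leq C$.

Consider a fixed product $\mathcal A$ of factors $\mathcal K_0$ and $\mathcal E$ in which $\mathcal E$ occurs $m$ times. Fix $a$. For suitable exponents $j_0,\ldots,j_m$,

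$$\mathcal A(a,c)=\sum_{\mathbf i}\beta_c(\mathbf i)\,\Pi_{\mathbf i},$$

where $\mathbf i=(i_1,\ldots,i_m)$ and

$$\Pi_{\mathbf i}=F^{j_0}g_{i_1}F^{j_1}\cdots g_{i_m}F^{j_m},\qquad\beta_c(\mathbf i)=(Q^{j_0}Q_{i_1}Q^{j_1}\cdots Q_{i_m}Q^{j_m})(a,c).$$

The coefficients $\beta_c(\mathbf i)$ are non-random and non-negative. Put $\beta=\sum_c\beta_c$.

The $g_i$ are independent and centred. Hence $\mathrm E\operatorname{tr}(\Pi_{\mathbf i}\Pi_{\mathbf i'}^{\mathrm T})$ is bounded by a constant $C_m$, and it vanishes unless every value in the list $(\mathbf i,\mathbf i')$ occurs at least twice. In that case at least $m$ of the $2m$ positions repeat an earlier value.

Fix $m$ such positions and sum $\beta(\mathbf i)\beta(\mathbf i')$ over the indices, from the last to the first. By the row sum bounds for $Q$ and $Q_i$, an unrestricted index contributes a factor at most $1$, and a repeating index a factor at most $2m/n$. Since $\sum_c\beta_c(\mathbf i)\beta_c(\mathbf i')\leq\beta(\mathbf i)\beta(\mathbf i')$, we get

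$$\sum_c\mathrm E|\mathcal A(a,c)|^2\leq C_m4^m(2m/n)^m .$$

By the Cauchy–Schwarz inequality and a sum over $a$, $\mathrm E\|\mathcal A\|^2=O(n^{2\gamma-m})$. This tends to zero when $m>2\gamma$. Thus, for fixed $k$ and on the event (a),

$$\|\mathcal K^k\|\leq\sum_{m\leq2\gamma}\binom km\lambda_*^{k-m}C^m+o_P(1).$$

Choose $\kappa_1\in(\lambda_*,\kappa)$, and then a fixed $k$ for which the sum is less than $\kappa_1^k$. By submultiplicativity, with probability tending to one, $\|\mathcal K^j\|\leq C\kappa_1^j$ for all $j\ge 0$.

By (7), $\mathcal K^j(a,c)\neq0$ implies $c\leq a$ and $\varpi(c)\leq\kappa^{-j}\varpi(a)$. Summing the geometric series completes the proof. □

The linear approximation to $\delta(a)$ is

$$z(a)=\sum_{i\geq1}W_a[i](F)\,s_i+\sum_uW_{au}(F)\,\zeta_u .\tag{17}$$

Its coefficients depend only on the schedule and on $F$.

**Theorem 1.** *Under Assumptions S1, S2, M1 and M2, there are $r_*>0$ and $C$ with the following property. Let $0\leq r\leq r_*$ and $0<\varepsilon<1/4$, and suppose that $P\{|\tilde\theta(0)-\theta_0|\leq r\}\to1$. Then, with probability tending to one, all fits satisfy*

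$$|\tilde\theta(a)-\theta_0|\leq C(r\kappa^{D_a}+n^{-1/2+\varepsilon}),\tag{18}$$

$$|\tilde\theta(a)-\theta_0-z(a)|\leq C(r\kappa^{D_a}+n^{-1+2\varepsilon}).\tag{19}$$

*Proof.* Decrease $r_1$ in Lemma 2 so that $C_1r_1\leq1/2$. Work on the events of Lemmas 1 and 3, with $|\delta(0)|\leq r$. Put

$$\varpi(a)=r\kappa^{D_a}+\ell n^{-1/2},\qquad R=\delta-\mathcal K\delta-\eta .$$

Then $R(0)=\delta(0)$ and $\delta=\sum_k\mathcal K^k(\eta+R)$.

We prove by induction that $|R(a)|\leq\varpi(a)$. This holds for $a=0$. Suppose that it holds for all $c<a$. Part (d) and Lemma 3 give $|\delta(c)|\leq2C_0\varpi(c)$ for $c<a$. By (7), $|\delta_u|\leq C\varpi(a)$ whenever $w_{au}>0$. Hence also $|(\mathcal K\delta)(a)|+|\eta(a)|\leq C\varpi(a)$.

If $r_*$ is small and $n$ is large, part (e) gives $|\delta(a)|\leq r_1$, and Lemma 2 applies. It gives

$$|\delta(a)|\leq C\varpi(a)+C_1|\delta(a)|^2\leq C\varpi(a)+|\delta(a)|/2 .$$

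So $\Delta\leq C\varpi(a)$, and a second use of Lemma 2 gives

$$|R(a)|\leq C\varpi(a)^2 .\tag{20}$$

The constants do not depend on $a$ or $r$. For small $r_*$ and large $n$, the right side is therefore at most $\varpi(a)$. This completes the induction and proves (18).

By (6), $z=\mathcal K_0z+\eta$. Consequently

$$\delta-z=\sum_k\mathcal K^k(\mathcal Ez+R).\tag{21}$$

We claim that $(\mathcal Ez)(a)\prec1/n$. For fixed $a$ and $i,j\geq 1$, put

$$t_i=\sum_cQ_i(a,c),\qquad T_{iu}=\sum_cQ_i(a,c)W_{cu}(F),\qquad T_i[j]=\sum_{u:\,i(u)=j}T_{iu}.$$

Then

$$(\mathcal Ez)(a)=\sum_{i,j}g_iT_i[j]s_j+\sum_u\Big(\sum_ig_iT_{iu}\Big)\zeta_u .$$

Proposition 1(i) and (8), with $\varpi\equiv1$, give

$$|T_i[j]|\leq Ct_i/n,\qquad\sum_j|T_i[j]|\leq Ct_i,\qquad\sum_u|T_{iu}|^2\leq Ct_i^2/n .$$

Since $\sum_it_i\le1$ and $\sum_it_i^2\leq1/n$, it follows that

$$\sum_{i,j}|T_i[j]|^2+\sum_{i,u}|T_{iu}|^2\leq C/n^2 .$$

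The coefficient of $\zeta_u$ is a function of the data, and it is $\prec(\sum_i|T_{iu}|^2)^{1/2}$ by (12). Hölder's inequality and a second use of (12) show that the sum over $u$ is $\prec1/n$. The sums over $j<i$ and over $i<j$ are martingales in the larger index, and the same two steps bound them. The diagonal is $\prec\sum_it_i/n\leq1/n$. This proves the claim.

By the claim, (20) and $|R(0)|\le r$, with probability tending to one,

$$|(\mathcal Ez+R)(a)|\leq C(r\kappa^{D_a}+\ell^2/n)\quad\text{for all }a .$$

The right side is a scale, so Lemma 3 and (21) give (19). □

### 3.2. Asymptotic normality

Call a fit *burnt in* if $\kappa^{D_a}\leq1/n$. This requires a depth of order $\log n$. When $Y=X$ the starting value has no effect on the algorithm. In that case we take $\tilde\theta(0)=\theta_0$ and $r=0$, and call every fit $a\geq1$ burnt in.

Since the schedule changes with $n$, the covariances need not converge. We say that $Z_n$ is *asymptotically* $N(0,\Sigma_n)$ if the bounded Lipschitz distance between the two laws tends to zero. For conditional laws, the convergence is in probability. Let $\hat\theta_n$ be any efficient estimator based on $Y_1,\ldots,Y_n$, meaning that

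$$\hat\theta_n=\theta_0+I(\theta_0)^{-1}n^{-1}\sum_{i=1}^ns_{Y_i}(\theta_0)+o_P(n^{-1/2}).$$

**Theorem 2.** *Suppose that Assumptions S1, S2, M1 and M2 hold and that $P\{|\tilde\theta(0)-\theta_0|\leq r_*\}\to1$.*

*(i) For any sequence of burnt-in fits $a=a_n$, the vector $\sqrt n\{\tilde\theta(a)-\theta_0\}$ is asymptotically $N(0,\Sigma_a)$, where*

$$\Sigma_a=I(\theta_0)^{-1}\{\sigma_a(F)+\rho_{aa}(F)\}\ \leq\ (1+\omega_{\max})I(\theta_0)^{-1}\ \leq\ 2I(\theta_0)^{-1}\tag{22}$$

*in the order of positive semidefinite matrices.*

*(ii) For a fixed sample, $\sigma_a(F)\to I_d$. Moreover, given the data, the vectors $\sqrt n\{\tilde\theta(a)-\hat\theta_n\}$ for any fixed number of burnt-in fits are jointly asymptotically normal, with mean zero and covariances $I(\theta_0)^{-1}\rho_{aa'}(F)$.*

*Proof.* The matrices in (22) are diagonal in our coordinates, so the inequalities follow from Proposition 1. All covariances are bounded, and by passing to subsequences we may assume that they converge. By (19), we may replace $\delta(a)$ by $z(a)$. Below, $W$ is evaluated at $F$.

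Given the data, $\sqrt n\sum_uW_{au}\zeta_u$ is the terminal value of a martingale. By Proposition 1(i) and (8), the fourth moments of its increments sum to $O(1/n)$. The predictable covariation for two fits is

$$n\sum_uW_{au}\,\mathrm E_u(\zeta_u\zeta_u^{\mathrm T})\,W_{a'u},\qquad\text{where}\quad\mathrm E_u(\zeta_u\zeta_u^{\mathrm T})=F_{i(u)}+O(M_{i(u)}|\delta_u|).$$

By (18), (8) and the Cauchy–Schwarz inequality, the $O$-terms contribute $O_P(\ell^2n^{-1/2})$, which tends to zero. Replacing $F_i$ by $F$ for $i\geq1$ causes an error

$$n\sum_{i\geq1}\ \sum_{u:\,i(u)=i}W_{au}g_iW_{a'u}\ \prec\ n\Big(\sum_{i\ge1}|W_a[i]|^2|W_{a'}[i]|^2\Big)^{1/2}\leq Cn^{-1/2}.$$

What remains is a diagonal matrix. Its entry for an eigenvalue $\lambda$ of $F$ is $\rho_{aa'}(\lambda)/(1-\lambda)$, by (3). So the predictable covariation is $I(\theta_0)^{-1}\rho_{aa'}(F)+o_P(1)$.

Along a further subsequence, this convergence and Lyapunov's condition hold under the conditional law for almost every data sequence. These are the hypotheses of the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1). It gives joint conditional normality of the simulation terms.

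The data term $\sqrt n\sum_iW_a[i]s_i$ is a sum of independent vectors with covariance $I(\theta_0)^{-1}\sigma_a(F)$. It satisfies Lyapunov's condition by Proposition 1(i). Conditioning on the data in the characteristic function now gives (i).

For a fixed sample, $W_a[i]$ is the same for all $i\leq n$. By Proposition 1(i), $nW_a[i]\to I(\theta_0)^{-1}$. Hence $\sigma_a(F)\to I_d$, and the data term equals $\sqrt n(\hat\theta_n-\theta_0)+o_P(1)$. This gives (ii). □

*Remark.* A Wald region based on the covariance $2I(\tilde\theta(a))^{-1}/n$ therefore has at least its nominal asymptotic coverage. To form it, one need not know which values were simulated or where they came from.

### 3.3. Three examples

All three examples use a fixed sample.

*Ordinary and Monte Carlo EM.* Let fit $a$ use $m$ imputations of each observation, all with source $a-1$ and weight $1/m$ (Wei and Tanner 1990). Each turn of the process in Section 2.1 ends in a stop with probability $1-\lambda$. A stop at an odd turn gives $\Omega=0$, and a stop at an even turn gives $\Omega=1/m$. Hence

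$$\rho_{aa}(\lambda)=\frac1m\sum_{j=1}^a(1-\lambda)\lambda^{2j-1}=\frac1m\,\frac{\lambda(1-\lambda^{2a})}{1+\lambda}.$$

After burn-in this is the simulation variance in Nielsen (2000, Theorem 2 and equation (38)). His constant $1/2$ arises because only every second turn can contribute.

*Replacing synthetic data.* Let the data be complete. Let the first fit use the real data only, and let each later fit add to them $N-n$ new values from the preceding fit. With $\varphi=1-n/N$, the same count gives

$$\rho_{aa}(0)=\frac{\varphi(1-\varphi^{2a-2})}{1+\varphi}<\frac12 .$$

This holds even when the real share $n/N$ tends to zero at a polynomial rate.

*Accumulating synthetic data.* Again let the data be complete. Let each fit contribute $n$ synthetic values, all of which are kept, so that $N_a=an$. If $u$ first appears in fit $j$, induction in (2) gives $W_{au}(0)=1/(jn)$ for all $a\geq j$. Hence $1+\rho_{aa}(0)=\sum_{j\leq a}j^{-2}$. The constant $\pi^2/6$ therefore holds for all models satisfying M1 and M2, over polynomially many generations.

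## 4. Estimation

### 4.1. One value at a time

Consider a fixed sample with weights in $\{0,1\}$, and let $S_a=\{u:\omega_{au}=1\}$. Call the schedule *serial* if, for each $a\geq1$, the set $S_{a+1}\setminus S_a$ is empty or consists of one draw with source $a$. Between two fits we may thus refresh one imputation or add one synthetic value, and we may delete any synthetic values. The order of these operations is arbitrary.

**Proposition 2.** *Every serial schedule satisfies*

$$0\leq1-(1-\lambda)\frac n{N_a}-\rho_{aa}(\lambda)\leq2\lambda^{D_a}+\frac1n .$$

*Hence, under the conditions of Theorem 2,*

$$\Sigma_a=2I(\theta_0)^{-1}-\frac n{N_a}V(\theta_0)^{-1}+o(1).\tag{23}$$

*Proof.* Start both lineages at $a$. Call a turn *tied* if they hold the same draw or the dummy. Call a turn taken from $b$ *open* if the waiting lineage holds a draw in $S_b$. By Proposition 1, $\rho_{aa}$ is the probability that the process ends by a stop at an open turn.

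We show that every turn taken from a fit $b\geq1$ is tied or open. The first turn is tied. After a tied turn from $b$, the other lineage also moves from $b$, and that turn is open.

After an open turn from $b$, the lineages hold draws $u,v\in S_b$. If $u=v$, the next turn is tied. Otherwise, let $u$ be the later draw and suppose that $p(u)\geq1$. At most one draw in use has source $p(u)$, so $p(v)<p(u)<b$. The draw $v$ belongs to $S_c$ for all $c$ with $p(v)<c\leq b$. Hence $v\in S_{p(u)}$, and the next turn is open.

The process stops at the first turn with probability $(1-\lambda)n/N_a$. It ends with a lost lineage with probability at most $2\lambda^{D_a}$. Each later tied turn corresponds to a draw passed by both lineages. The probability of stopping at such a turn is therefore at most $(1-\lambda)\sum_u\lambda_u^2W_{au}^2\leq1/n$. This proves the inequalities.

Equation (23) follows because $I(\theta_0)^{-1}(I_d-F)=V(\theta_0)^{-1}$. □

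When the imputations are refreshed cyclically, $D_a\geq a/n$, so $O(\log n)$ sweeps suffice for burn-in. If we then add $n^2$ synthetic values one at a time, (23) tends to $2I(\theta_0)^{-1}$. The constant in (22) is thus attained in every model satisfying M1 and M2.

Without synthetic data, Proposition 2 has a useful consequence. Run $m\geq2$ independent serial algorithms to burn-in, under the conditions of Theorem 2. Given the data, their final estimates are asymptotically independent and normal around $\hat\theta_n$, with covariance $B/n$, where

$$B=I(\theta_0)^{-1}-V(\theta_0)^{-1}.$$

Their sample covariance, multiplied by $n$, has a Wishart limit with mean $B$. Their average has asymptotic covariance

$$\frac1n\Big\{I(\theta_0)^{-1}+\frac Bm\Big\}=\frac1n\Big\{V(\theta_0)^{-1}+\Big(1+\frac1m\Big)B\Big\}.$$

The right side is the combining rule of Rubin (1987). So serial StEM produces imputations that are asymptotically proper for the complete data MLE, with no prior and no draws of the parameter. The ordinary algorithm does not do so when $F\ne0$, since $\lambda/(1+\lambda)<\lambda$ for $\lambda>0$.

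*Remark.* Serial refreshing is a plug-in analogue of the collapsed Gibbs sampler (Liu 1994). Serial accumulation from complete data is a form of predictive resampling (Fong *et al.* 2023), for which Fong and Yiu (2024) prove normal limits under recursive parameter updates. The variance for that particular schedule is therefore to be expected. Proposition 2 shows that all serial schedules behave alike, and Theorem 2 shows that no schedule exceeds the factor two.

### 4.2. Estimators that ignore the origin of the data

One might hope to avoid the factor two by replacing the MLE with a better estimator. If real and synthetic values cannot be told apart, this is impossible even for a normal mean.

**Proposition 3.** *Let $X_1,\ldots,X_n$ be independent $N(\theta,1)$, $\theta\in\mathbb R$. For $n\leq k<N=n^3$, draw $X_{k+1}$ from $N(\bar X_k,1)$. For every sequence of symmetric functions $T_n$ of $X_1,\ldots,X_N$ and every $x>0$,*

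$$\limsup_{n\to\infty}\ \inf_\theta P_\theta\{\sqrt n\,|T_n-\theta|\leq x\}\leq P\{|N(0,2)|\leq x\}.$$

*Proof.* Give $\theta$ the prior $N(0,1)$, and let $P$ be the joint law. Let $P'$ be the law obtained if, for $k\geq n$, $X_{k+1}$ is instead drawn from the Bayesian predictive distribution

$$N\Big(\frac{k\bar X_k}{k+1},\,1+\frac1{k+1}\Big).$$

Under $P'$ the sequence $X_1,\ldots,X_N$ is exchangeable, and $\mathrm E'\bar X_k^2=(k+1)/k$. Given the whole sequence, $\theta$ is normal with mean $n\bar X_n/(n+1)$ and variance $1/(n+1)$. By the chain rule, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(P'\,\|\,P)\le\frac12\sum_{k\geq n}\Big\{\frac1{2(k+1)^2}+\frac1{k(k+1)}\Big\}\leq\frac1n .$$

So the total variation distance between $P$ and $P'$ tends to zero.

Under $P'$, given the unordered values, $X_1,\ldots,X_n$ is a sample from them without replacement. Its law is within $n^2/N$ in total variation of sampling with replacement. The empirical variance of the $N$ values tends to one, and their empirical fourth moment is bounded in probability. By Lyapunov's theorem, the conditional law of $\sqrt n(\theta-\bar X_N)$ tends to $N(0,2)$ in probability.

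The estimator $T_n$ is a function of the unordered values. Among intervals of length $2x$, the centred one has the largest $N(0,2)$ probability. Hence

$$P'\{\sqrt n|T_n-\theta|\leq x\}\leq P\{|N(0,2)|\leq x\}+o(1).$$

The same bound holds under $P$, and the infimum over $\theta$ is at most the prior average. □

### 4.3. An exact nonparametric bound

For a fixed sample, Theorem 2 says that the simulation error is asymptotically no larger than the spread of a posterior distribution. For empirical distributions this comparison is exact.

Fix complete observations $x_1,\ldots,x_n$ in any space. Let each fit $\tilde P_a$ be the empirical distribution of these observations together with a set of draws from earlier fits. The sets and sources are specified in advance, and the schedule may have any finite size. Identify $x_i$ with the unit vector $e_i\in\mathbb R^n$, so that $\tilde P_a$ is a probability vector. Let $\Xi$ have the Dirichlet$(1,\ldots,1)$ distribution, which is the Bayesian bootstrap of Rubin (1981).

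**Theorem 3.** *For every $n$, every such schedule, every fit $a$ and every convex function $\phi:\mathbb R^n\to\mathbb R$,*

$$\mathrm E\,\phi(\tilde P_a)\leq\mathrm E\,\phi(\Xi).$$

*The right side is the supremum of the left side over all schedules and fits.*

*Proof.* Let $Z_1,Z_2,\ldots$ be the synthetic values in order of generation. Let $Z_1^*,Z_2^*,\ldots$ be the draws from a Pólya urn that initially contains $e_1,\ldots,e_n$. We may take them to be independent with distribution $\Xi$, given $\Xi$ (Blackwell and MacQueen 1973).

We prove by induction on $k$ that, for all convex $\phi$ and all $c_1,\ldots,c_k\geq0$,

$$\mathrm E\,\phi\Big(\sum_{j\leq k}c_jZ_j\Big)\leq\mathrm E\,\phi\Big(\sum_{j\leq k}c_jZ_j^*\Big).\tag{24}$$

The case $k=0$ is trivial. For some fixed $S\subset\{1,\ldots,k-1\}$, the value $Z_k$ is chosen uniformly from the list consisting of $e_1,\ldots,e_n$ and $(Z_j)_{j\in S}$. The position chosen is independent of $Z_1,\ldots,Z_{k-1}$. Conditioning on it either translates $\phi$ or adds $c_k$ to an earlier coefficient. By the induction hypothesis, the left side of (24) is at most

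$$\mathrm E\,\phi\Big(\sum_{j<k}c_jZ_j^*+c_kZ'\Big),$$

where $Z'$ is chosen in the same way from the list consisting of $e_1,\ldots,e_n$ and $(Z_j^*)_{j\in S}$.

Condition on this list, and let $\alpha$ be its empirical distribution. By exchangeability, the $Z_j^*$ with $j\leq k$, $j\notin S$, are draws from a Pólya urn that initially contains the list. Each draw either takes an initial ball or copies an earlier draw. This partitions their indices into blocks. Given the partition, the blocks carry independent values with law $\alpha$, and $Z'$ is a further independent value with that law.

Condition also on the partition and on the values of all blocks not containing $k$. Let $Z$ be the value of the block containing $k$, and let $c$ be the sum of the coefficients of its other members. It remains to show that, for a fixed vector $x$,

$$\mathrm E\,\phi(x+cZ+c_kZ')\leq\mathrm E\,\phi\{x+(c+c_k)Z\}.$$

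The argument on the left is a convex combination of $x+(c+c_k)Z$ and $x+(c+c_k)Z'$, which have the same law. The inequality follows by convexity, and (24) is proved.

Now $\tilde P_a=(\sum_ie_i+\sum_{j\in S}Z_j)/(n+|S|)$ for some fixed set $S$. With $Z^*$ in place of $Z$, this vector equals $\mathrm E(\Xi\mid Z_j^*,\,j\in S)$. The stated inequality follows from (24) and Jensen's inequality.

Serial accumulation is itself the Pólya urn, and its fits converge in law to $\Xi$. This gives the last assertion. □

In particular, suppose that the $x_i$ are sampled independently from $P$, and that $g$ has finite variance under $P$. The Bayesian bootstrap variance of the mean of $g$ is its empirical variance divided by $n+1$. Theorem 3 therefore gives, for every $n$ and every schedule,

$$\mathrm E(\tilde P_ag-Pg)^2\leq\Big\{\frac1n+\frac{n-1}{n(n+1)}\Big\}\operatorname{var}_Pg=\frac{2\operatorname{var}_Pg}{n+1}.$$

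## 5. Concluding remarks

### 5.1. Schedules that depend on the data

Lemma 3 uses the independence of the schedule and the data. Without it, asynchronous updating can be unstable, as is known for linear iterations in general (Chazan and Miranker 1969).

For an example, put $e_l=(\cos(l\pi/4),\sin(l\pi/4))^{\mathrm T}$, with $l$ taken modulo $8$. Consider normal linear regression with unit error variance and covariate uniform on $\{\sqrt2e_0,\ldots,\sqrt2e_3\}$. Let each response be missing independently with probability $0.9$. Then $V=I_2$ and $F=0.9I_2$.

Run eight fits in each generation. For $l=j-1,j,j+1,j+2$, let fit $j$ take the imputations for covariates parallel to $e_l$ from fit $l$ of the preceding generation. With least squares fits, the conditional mean deviations $h_j$ from the MLE obey a linear recursion. As $n\to\infty$ it converges to

$$h_j'=0.45\sum_{l=j-1}^{j+2}e_le_l^{\mathrm T}h_l .$$

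This multiplies $\sum_je_j^{\mathrm T}h_j$ by $0.45(1+\sqrt2)>1$. For large $n$ the recursion therefore has spectral radius greater than one. The only hypothesis on the schedule that fails is that it should not depend on the data.

### 5.2. Scope of the results

Theorems 1 and 2 concern runs of polynomial size started in a fixed neighbourhood of $\theta_0$. They need no ergodicity or tightness, but their smoothness and moment conditions are stronger than those of Nielsen (2000). They make no statement about stationary distributions or distant local maxima.

In those theorems the dimension is fixed, the model is correctly specified and common to all fits, and the simulations are exact. Theorem 3 needs no restriction on dimension, smoothness or run length, but it applies to complete data and empirical distributions. None of the results allows simulated values to be kept or discarded on the basis of what they turn out to be.
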